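# Universal Factor Models in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the universal factor model of Chen and Feng (2025), a factor can be estimated even if it has no effect on the mean of the outcome. The existing theory takes the number of periods $T$ to be of the same order as the number of units $N$. We ask how many periods are needed. With $r\ge2$ factors in general position, the threshold is $r(r+3)/2$. Under a rank condition on the heterogeneity of the loadings, a minimum distance estimator is $\sqrt N$-asymptotically normal, however weak the factors are in the mean. This holds locally at the threshold and globally with one more period. Below the threshold, no estimator converges at any polynomial rate uniformly near a smooth model whose factors leave the mean unaffected. Overall strength of the factors cannot replace the rank condition: near a symmetric location-scale model, no polynomial rate is attainable for any fixed $T>r$.

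## 1 Introduction

Many economic panels follow thousands of households or firms for a few periods. Factors that shift the mean of the outcome can be learned from such data. With $r$ factors and uncorrelated errors, $2r+1$ periods generically suffice (Anderson and Rubin, 1956). Much less is known about factors that affect only the spread or shape of the distribution.

Chen and Feng (2025) treat both kinds of factor in the *universal factor model* (UFM),
$$Y_{it}=\lambda_i'(U_{it})f_t,\qquad U_{it}\sim\text{Unif}[0,1],\tag{1.1}$$
where $\lambda_i'(\cdot)f_t$ is increasing. They estimate $f_t$ at the $\sqrt N$-rate under a condition on the strength of the factors averaged over quantile levels. Their method fits every $\lambda_i(\cdot)$ by quantile regressions over time, and their theory assumes $N\asymp T$.

It is not evident that anything can be done when $T$ is fixed. Each unit brings an unknown curve, only one draw is seen from each distribution, and quantile restrictions cannot be differenced. However,
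$$\mathbb E(Y_{it}^2\mid\lambda_i)=f_t'A_if_t,\qquad A_i:=\int_0^1\lambda_i(\tau)\lambda_i'(\tau)\,d\tau.\tag{1.2}$$
For illustration, let $r=2$. The squared outcome then has three mean factors, $(f_{t1}^2,f_{t1}f_{t2},f_{t2}^2)$, which a short panel can reveal up to a linear transformation. These points lie on a conic, and five points determine a conic. Five periods therefore give the $f_t$s up to a common rotation and individual signs. Monotonicity turns out to settle the signs.

This device uses very little of the model, so one might expect quantile methods to need fewer periods. We show that they do not. Let
$$T^*:=r(r+3)/2.$$

Our first result is a $\sqrt N$-asymptotically normal estimator for $T>T^*$, which also works locally at $T=T^*$. It needs no density, bandwidth or sample splitting. It does need finite moments and enough variation of $A_i$ across units.

Our second and main result is the converse. If $r<T<T^*$ and the factors do not affect the mean, then no rate $N^{-\delta}$, $\delta>0$, is locally uniformly attainable. Even one factor that is absent from the mean raises the requirement from linear to quadratic in $r$.

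Our third result is that overall strength, which suffices in long panels, does not suffice in any short panel. The model $Y_{it}=\alpha_i+\sigma_t\varepsilon_{it}$ with symmetric errors, viewed as a member of the UFM, is a counterexample.

The difficulty in the lower bounds is monotonicity. Each unit's random coefficient lives on an increasing curve, so the admissible unit-level distributions form a nonlinear set. We show that *signed* mixtures of them reproduce every product of smooth, compactly supported densities that obeys certain polynomial moment restrictions. We then absorb the negative weights, to arbitrarily high order, by slightly contaminating the distribution of the loadings.

This paper connects several literatures.

- Quantile factor models are estimated with large $T$ by Chen, Dolado and Gonzalo (2021). Chen, Dolado, Gonzalo and Pan (2023) allow small $T$ when the loadings are functions of observed characteristics.
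- Rosen (2012) and Khan and Tamer (2026) study fixed-$T$ quantile models for slopes on observed regressors.
- Instrumenting with outcomes from other periods goes back to Holtz-Eakin, Newey and Rosen (1988); see also Ahn, Lee and Schmidt (2013).
- Identities like (1.2) are standard for random coefficients on observed regressors (Beran and Hall, 1992; Botosaru and Powell, 2026). Basu and Bresler (2000) use them to find unknown angles in tomography.
- Our negative results are in the spirit of Chamberlain (2010) and of functional differencing (Bonhomme, 2012). Their proofs borrow two devices: functions invisible in finitely many projections (Smith, Solmon and Wagner, 1977) and signed de Finetti representations (Kerns and Székely, 2006).

We know of no earlier fixed-$T$ result for the UFM.

Section 2 sets up the model. Section 3 gives the estimator, Section 4 the lower bounds, and Section 5 concludes. The appendices contain the proofs.

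## 2 The Model

We observe (1.1) for $i\le N$ and $t\le T$. The number of factors $r\geq2$ is known and $T>r$ is fixed. Let $F$ be the nonrandom $T\times r$ matrix with rows $f_t'$. The target is its column space.

**Assumption 1.** The $U_{it}$s are i.i.d. and independent of the loadings. The loading functions are independent across $i$, and every $\lambda_i'(\cdot)f_t$ is strictly increasing on $(0,1)$.

The loadings may be deterministic, and both they and $F$ may change with $N$. Monotonicity forces $F$ into the open set where $c'f_t>0$ for some $c$ and all $t$. "Almost every $F$" refers to Lebesgue measure on this set.

Let $\bar\lambda_i:=\int_0^1\lambda_i(\tau)d\tau$. Two strictly increasing functions of one uniform variable have positive covariance, so
$$f_t'(A_i-\bar\lambda_i\bar\lambda_i')f_s>0\quad\text{for all }t,s.\tag{2.1}$$

### 2.1 A Rank Condition on the Loadings

Let $d:=r(r+1)/2$, so that $T^*=d+r$. Write $x(f):=\operatorname{vech}(ff')$ and define $a_i\in\mathbb R^d$ by $f'A_if=x(f)'a_i$. Let $X(F)$ have rows $x(f_t)'$, and set
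$$V_k(F):=\{(q(f_1),\dots,q(f_T))':q\text{ a homogeneous polynomial of degree }k\}.$$
Then $V_1(F)$ and $V_2(F)$ are the column spaces of $F$ and $X(F)$.

Choose disjoint nonempty sets of periods $\mathcal T_1,\mathcal T_2$ with $|\mathcal T_1|+|\mathcal T_2|\le T-d$. Two single periods are allowed whenever $T\ge T^*$. Let $z_{ij}$ be a vector of known functions of $(Y_{it})_{t\in\mathcal T_j}$.

**Assumption 2.** For $j=1,2$, $N^{-1}\sum_i\mathbb E(a_iz_{ij}')$ converges to a matrix $B_{0,j}$ of rank $d$.

### 2.2 Comparison with Overall Strength

Overall strength asks that the average of the $A_i$s be nonsingular, with the integral in (1.2) taken over a compact range of quantile levels. Assumption 2 asks that the $A_i$s vary.

To see this, suppose $T\ge3d$ and let $z_{ij}$ contain the squared outcomes of $d$ periods. With i.i.d. loadings, $B_{0,j}$ is $\mathbb E(a_ia_i')$ times a generically nonsingular matrix. The assumption then says exactly that $A_i$ is not confined to a proper subspace of the symmetric matrices. No strength in the mean or median is required, as the next example shows.

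**Example 2.1 (Pure scale factors).** Let $\rho_0(x):=e^{-1/(1-x^2)}1\{|x|<1\}$, and let $Y_{it}=(v_i'f_t)\varepsilon_{it}$, where $\varepsilon_{it}$ has density proportional to $\rho_0$. All conditional means and medians are zero.

Draw $v_i$ uniformly from $d$ generic points $v^1,\dots,v^d$ of the cone $\{v:v'f_t>0\text{ for all }t\}$. The corresponding $a_i$s form a basis. Take $\mathcal T_j=\{j\}$, and let $z_{ij}$ consist of indicators $1\{Y_{ij}>y\}$, with one threshold just below each $f_j'v^l$. After reordering, the matrix of conditional expectations of these indicators is triangular with positive diagonal. Hence Assumption 2 holds.

If this distribution is mixed with any other square-integrable loading distribution, $\det B_{0,j}$ is a nonzero polynomial in the mixing weight. So Assumption 2 can always be achieved by an arbitrarily small contamination.

## 3 A Fixed-$T$ Estimator

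### 3.1 Minimum Distance

In this section, normalize the first $r$ rows of $F$ to $I_r$, and let $\phi$ collect its other entries. Let $\theta=(\phi,\eta)$, where $\eta=(B_1,B_2,A,S)$ and $A,S$ are symmetric $r\times r$ matrices. Define vectors $W_i$ and $m(\theta)$ by stacking the following entries.

| Entry of $W_i$ | Entry of $m(\theta)$ | Indices |
|---|---|---|
| $Y_{it}^2z_{ij}$ | $B_j'x(f_t)$ | $t\notin\mathcal T_j,\ j=1,2$ |
| $Y_{it}^2$ | $f_t'Af_t$ | all $t$ |
| $Y_{it}Y_{is}$ | $f_t'Sf_s$ | $t<s$ |

Let $\phi_N$ be the true value. By Assumption 1,
$$\mathbb E(W_i\mid\lambda_i)=m(\phi_N,\eta_i),\qquad \eta_i:=\big(a_i\mathbb E(z_{i1}'\mid\lambda_i),\ a_i\mathbb E(z_{i2}'\mid\lambda_i),\ A_i,\ \bar\lambda_i\bar\lambda_i'\big).\tag{3.1}$$
Since $m$ is linear in $\eta$, the average $\bar W:=N^{-1}\sum_iW_i$ has mean $m(\theta_N)$, where $\theta_N:=(\phi_N,N^{-1}\sum_i\mathbb E\eta_i)$.

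For a compact set $\mathcal B$, let $\Theta:=\{\theta\in\mathcal B:f_t'(A-S)f_s\ge0\text{ for all }t,s\}$. The estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\|\bar W-m(\theta)\|^2.$$

### 3.2 Asymptotic Theory

**Assumption 3.** (i) $\theta_N$ converges to an interior point $\theta_0$ of $\mathcal B$, and $f_{0,t}'(A_0-S_0)f_{0,s}>0$ for all $t,s$. (ii) $\sup_{N,i}\mathbb E\|W_i\|^{2+\iota}<\infty$ for some $\iota>0$.

By (2.1), the inequality in (i) is automatic when the loadings are drawn from a fixed distribution.

Let $G(\theta):=\partial m/\partial\theta'$, and let $\Psi(\theta)$ be the rows of $(G'G)^{-1}G'$ that correspond to $\phi$. Put
$$\Omega_N:=\frac1N\sum_i\Psi(\theta_N)\mathbb E(W_iW_i')\Psi(\theta_N)',\qquad \hat\Omega:=\frac1N\sum_i\Psi(\hat\theta)W_iW_i'\Psi(\hat\theta)'.$$

**Theorem 3.1.** *Let $T>T^*$, or let $r=2$ and $T=5$. For almost every $F_0$, Assumptions 1 to 3 imply the following.*

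*(i) $\sqrt N(\hat\phi-\phi_N)=N^{-1/2}\sum_i\Psi(\theta_N)W_i+o_p(1)$, where $\mathbb E(\Psi(\theta_N)W_i\mid\lambda_i)=0$.*

*(ii) $\hat\Omega-\Omega_N=o_p(1)$. If $\Omega_N\to\Omega$, then $\sqrt N(\hat\phi-\phi_N)\overset{d}{\to}\mathcal N(0,\Omega)$.*

*For $T=T^*$ and any $r\geq 2$, the same holds if $\mathcal B$ confines $F$ to a small enough neighborhood of $F_0$. This neighborhood depends only on $F_0$.*

*Remark 3.1.* The matrix $S$ measures the strength of the mean factors. It may have any rank and may drift to zero at any speed.

*Remark 3.2.* In a long panel, the theorem can be applied to the first $T^*$ periods together with any given period $t$. This yields $\sqrt N$-inference on $f_t$ with no restriction on $T/N$.

## 4 The Minimal Number of Periods

### 4.1 Attainable Rates

We now drop the normalization. The loss $\Delta(\hat F,F)$ is the Frobenius distance between the projections onto the two column spaces. The lower bounds use only well-behaved loadings.

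Fix $F_0$. A *smooth loading* is $\lambda=\gamma\circ Q_\rho$. Here $\gamma:\mathbb R\to\mathbb R^r$ is a $C^\infty$ curve, and $Q_\rho$ is the quantile function of a $C^\infty$ density $\rho$ on $\mathbb R$ that vanishes outside $[-1,1]$. A *regular class* is a set of pairs $(\gamma,\rho)$ with two properties:

- $\gamma(0)$, $\rho$, and each derivative of $\gamma$ and $\rho$ are bounded uniformly over the set.
- For one $\kappa>0$, we have $\dot\gamma(x)'f_{0,t}\ge\kappa$ and $\rho(x)\ge\kappa\rho_0(x)$ for all $x,t$.

These loadings are bounded and are uniformly Lipschitz on compact subsets of $(0,1)$. They remain monotone for all $F$ near $F_0$. A distribution of loadings is *smooth* if it is carried by a regular class.

Let $\pi_0$ be smooth. A *local sequence* consists of $F_N\to F_0$ and of distributions $\pi_N\to\pi_0$ in total variation, all carried by one regular class. The loadings are i.i.d. from $\pi_N$. The rate $N^{-\delta}$ is *attainable at* $(F_0,\pi_0)$ if some estimator satisfies $\Delta(\hat F,F_N)=O_p(N^{-\delta})$ along every local sequence. The estimator may use knowledge of $(F_0,\pi_0)$.

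### 4.2 Too Few Periods

**Theorem 4.1.** *Let $0\le r_1<r$ and*
$$r<T<\frac{r(r+1)}2+\frac{r(r-1)}{r+r_1-1}.\tag{4.1}$$
*For almost every $F_0$, and every smooth $\pi_0$ under which the last $r-r_1$ entries of $\bar\lambda_i$ vanish, no rate $N^{-\delta}$ with $\delta>0$ is attainable at $(F_0,\pi_0)$.*

The right side of (4.1) equals $r(r+2)/2$ when only one factor is absent from the mean. It equals $T^*$ when all are absent, which gives an exact threshold.

**Corollary 4.1.** *For almost every $F_0$, let $\pi_0$ be smooth with $\bar\lambda_i=0$. Suppose the rank condition in Assumption 2 holds with bounded instruments and $\mathcal T_j=\{j\}$, as in Example 2.1. Then $N^{-1/2}$ is attainable if $T\ge T^*$, and no polynomial rate is attainable if $r<T<T^*$.*

### 4.3 Overall Strength Is Not Enough

Consider the location-scale model
$$Y_{it}=\alpha_i'g_t+\sigma_t\varepsilon_i(U_{it}),\qquad f_{0,t}=(g_t',\sigma_t)',\quad\sigma_t>0,\tag{4.2}$$
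where each $\varepsilon_i$ is the quantile function of a law symmetric about zero. Its factors are strong overall whenever $\mathbb E(\alpha_i\alpha_i')$ is nonsingular.

**Theorem 4.2.** *Fix any $T>r$. Suppose $F_0$ has rank $r$, no two of its rows are proportional, and $(g_{t1}^2/\sigma_t)_{t\le T}\notin V_1(F_0)$. For every smooth $\pi_0$ of the form (4.2), no rate $N^{-\delta}$ with $\delta>0$ is attainable at $(F_0,\pi_0)$.*

The conditions on $F_0$ hold almost everywhere. For $Y_{it}=\alpha_i+\sigma_t\varepsilon_{it}$, they hold whenever the $\sigma_t$s are distinct.

*Remark 4.1.* These are local minimax bounds within the UFM. They do not assert exact observational equivalence, and they do not bind a researcher who imposes (4.2). The proofs average over arrays of loadings, so the same rates are also impossible in the worst case over deterministic arrays.

*Remark 4.2.* Suppose no two rows of $F_0$ are proportional, and a locally integrable function of $(Y_{i1},\dots,Y_{iT})$ has mean zero for every smooth loading. By Lemma B.1 with $\mathcal Q=\{0\}$, it also has mean zero when the coefficients are i.i.d. over time with any smooth compactly supported density. In this sense monotonicity adds no moment equalities. The condition on the rows matters: if $f_t=f_s$, monotonicity makes $\mathbb E(|Y_{it}-Y_{is}|\mid\lambda_i)$ linear in $f_t$.

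## 5 Conclusion

Universal factors can be estimated at the parametric rate in short panels. Robustness to factors that are absent from the mean raises the required number of periods from order $r$ to exactly $r(r+3)/2$. It also requires more than overall strength.

Two questions remain. We have not determined whether the extra period in the global statement is necessary when $r\ge3$. We also have not determined whether (4.1) is sharp when $0<r_1<r$.

## Appendix A: Proof of Theorem 3.1

Let $\mathbb S$ be the space of symmetric $r\times r$ matrices.

**Lemma A.1.** *Let $T\ge T^*$. Almost every $F$ has the following properties.*

*(i) Any $r$ rows of $F$ are linearly independent, and so are any $d$ rows of $X(F)$.*

*(ii) If $L:\mathbb S\to\mathbb S$ is linear and $L(f_tf_t')=f_th_t'+h_tf_t'$ for all $t$, then $h_t=Hf_t$ for one matrix $H$.*

*(iii) If $T>T^*$ or $r=2$, then $V_2(\tilde F)=V_2(F)$ implies $\tilde f_t=D_tHf_t$, with $H$ invertible and $D_t\in\{-1,1\}$.*

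Part (ii) is the interpolation property of the quadratic Veronese variety. See Coble (1922) and Landesman and Patel (2016) for $r=3$, and Shang (2024) for even $r$. The lemma is only a tool here and we claim no priority for it. Section S.A proves it directly for all $r$.

**Proof of Theorem 3.1.** In Steps 1 to 3 we drop the subscript $0$. Let $X_{-j}$ be $X(F)$ without the rows in $\mathcal T_j$.

*Step 1: $m$ is injective in $\eta$.* Lemma A.1(i) handles $B_1$, $B_2$ and $A$. For $S$ we use the following fact:
$$f_t'Mf_s=0\text{ for all distinct }t,s\text{ in a set of }r+1\text{ periods}\ \Longrightarrow\ M=0.\tag{A.1}$$
Indeed, for each $s$ in the set, $Mf_s$ is orthogonal to $r$ independent vectors.

*Step 2: identification.* Suppose $\tilde\theta\in\Theta$ and $m(\tilde\theta)=m(\theta)$. Then $X_{-j}B_j=\tilde X_{-j}\tilde B_j$. Since $B_j$ has full row rank, $X_{-j}=\tilde X_{-j}L_j$ for a square matrix $L_j$.

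The rows of $X$ outside $\mathcal T_1\cup\mathcal T_2$ have rank $d$. Hence so do those of $\tilde X$, and $L_1=L_2$ is invertible. Because $\mathcal T_1$ and $\mathcal T_2$ are disjoint, $X=\tilde XL_1$. Thus $V_2(\tilde F)=V_2(F)$.

By Lemma A.1(ii), the map $\phi\mapsto V_2(F)$ is an immersion and so is locally injective. This gives $\tilde\phi=\phi$ in the local case.

In the global case, $\tilde f_t=D_tHf_t$ by Lemma A.1(iii). The moments $Y_{it}^2$ give $H'\tilde AH=A$. Since $T\ge T^*\ge2r+1$, some $r+1$ periods share the same sign $D_t$. The moments $Y_{it}Y_{is}$ and (A.1) then give $H'\tilde SH=S$. The constraint defining $\Theta$ becomes
$$D_tD_s\,f_t'(A-S)f_s\ge0.$$
By Assumption 3(i), all the $D_t$ are equal. The normalization gives $\tilde\phi=\phi$. In both cases Step 1 gives $\tilde\eta=\eta$.

*Step 3: $G$ has full column rank.* Suppose $G\dot\theta=0$. Then $\dot X_{-j}B_j=-X_{-j}\dot B_j$. As in Step 2, $\dot X=XL$ for some $L$. Lemma A.1(ii) gives $\dot f_t=Hf_t$, and the normalization gives $H=0$. Step 1 then gives $\dot\eta=0$.

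*Step 4: the expansion.* We have $\bar W-m(\theta_N)=O_p(N^{-1/2})$ and
$$\|m(\hat\theta)-m(\theta_0)\|\le2\|\bar W-m(\theta_0)\|=o_p(1).$$
Compactness and Step 2 imply $\hat\theta\overset{p}{\to}\theta_0$, which is interior to $\Theta$. The first order condition and Step 3 yield
$$\sqrt N(\hat\phi-\phi_N)=\Psi(\theta_N)\sqrt N\big(\bar W-m(\theta_N)\big)+o_p(1).$$

By construction, $\Psi\,\partial m/\partial\eta'=0$. Since $m$ is linear in $\eta$, it follows that $\Psi(\theta_N)m(\phi_N,\eta)=0$ for every $\eta$. With (3.1), this proves (i). Part (ii) follows from Assumption 3(ii), Lyapunov's theorem and the law of large numbers. ∎

## Appendix B: Proof of the Results in Section 4

Fix $F_0$ with no two rows proportional. Fix also:

- a unit vector $c$ with $c'f_{0,t}>0$ for all $t$;
- a diagonal sign matrix $J$ with $Jc=-c$;
- a space $\mathcal Q$ spanned by homogeneous polynomials of degree at most $T$ that satisfy $q\circ J=-q$.

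A compactly supported signed measure $\mu$ on $\mathbb R^r$ is *balanced* if $\int q\,d\mu=0$ for all $q\in\mathcal Q$. A loading is balanced if the law of $\lambda(U)$ is. Define
$$V_k^{\mathcal Q}(F):=\Big\{\Big(\int(v'f_t)^k\,d\mu(v)\Big)_{t\le T}:\mu\text{ balanced}\Big\}.$$

A *test function* is a compactly supported $C^\infty$ function. We identify it with the measure that has it as density. A set of test functions is *bounded* if the supports lie in one compact set and the derivatives of each order, including zero, are uniformly bounded.

Let $\mathcal P$ be the linear space of tuples $\mathbf p=(p_1,\dots,p_T)$ of test functions on $\mathbb R$ such that
$$\Big(\int y^kp_t(y)\,dy\Big)_{t\le T}\in V_k^{\mathcal Q}(F_0),\qquad k=0,\dots,T.$$
For $T$ tuples of signed measures, define the symmetric multilinear bracket
$$[\mathbf p^1,\dots,\mathbf p^T]:=\frac1{T!}\sum_{(j_1,\dots,j_T)}p_1^{j_1}\otimes\dots\otimes p_T^{j_T},$$
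where the sum runs over the orderings of $1,\dots,T$. In particular, $[\mathbf p,\dots,\mathbf p]=\bigotimes_tp_t$.

Let $P_{F,\lambda}$ be the law of $(Y_{i1},\dots,Y_{iT})$ given the loading $\lambda$. For a signed measure $\zeta$ on loadings, put $P_{F,\zeta}:=\int P_{F,\lambda}\,d\zeta(\lambda)$. Norms of measures are total variation norms.

A family of signed measures on $\mathbb R^T$ is *representable* if its members equal $P_{F_0,\zeta}$ for uniformly bounded $\zeta$s, all carried by one regular class of balanced loadings. We require $\zeta$ to depend measurably on the index of the family; the explicit constructions below have this property. Finite sums of representable families are representable.

**Lemma B.1.** *As $\mathbf p^1,\dots,\mathbf p^T$ range over a bounded subset of $\mathcal P$, the brackets $[\mathbf p^1,\dots,\mathbf p^T]$ form a representable family.*

**Lemma B.2.** *Let $\pi_0$ be a smooth distribution of balanced loadings, and let $n\ge1$. There are a constant $C$ and a regular class $\mathcal K$ of balanced loadings with the following property. Suppose $\epsilon:=\|F-F_0\|\le1/C$ and*
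$$V_k^{\mathcal Q}(F)\subseteq V_k^{\mathcal Q}(F_0),\qquad k=0,\dots,T.\tag{B.1}$$
*Then there are probability measures $\pi,\tilde\pi$ on $\mathcal K$, both within $C\epsilon$ of $\pi_0$, such that*
$$\|P_{F_0,\pi}-P_{F,\tilde\pi}\|\le C\epsilon^n.$$

Both lemmas are proved in Section S.B.

**Reduction.** It suffices to choose $(c,J,\mathcal Q)$ so that $\pi_0$ is balanced, and to find a path $F_\epsilon$ that satisfies (B.1) with
$$\|F_\epsilon-F_0\|\asymp\Delta(F_\epsilon,F_0)\asymp\epsilon.$$
To see this, fix $\delta>0$ and take $\epsilon_N=N^{-\delta/2}$ and $n>2/\delta$. Lemma B.2 gives two local sequences. Their sample distributions differ by $O(N\epsilon_N^n)=o(1)$ in total variation, while their factor spaces are at a distance $\Delta_N\asymp N^{-\delta/2}$.

No estimate can be at distance less than $\Delta_N/2$ from both spaces. Hence the two probabilities of an error of at least $\Delta_N/2$ sum to at least $1-o(1)$. So $N^{-\delta}$ is not attainable.

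**Proof of Theorem 4.1.** Take any admissible $c$, $J=-I_r$ and $\mathcal Q=\operatorname{span}(v_{r_1+1},\dots,v_r)$. Then $\pi_0$ is balanced. The space $V_0^{\mathcal Q}$ does not depend on $F$, the space $V_1^{\mathcal Q}(F)$ is spanned by the first $r_1$ columns, and $V_k^{\mathcal Q}=V_k$ for $k\ge2$.

By (4.1), $T\le d+r-1\le\binom{r+2}3$. Hence $V_k(F_0)=\mathbb R^T$ for all $k\ge3$ and almost every $F_0$.

Vary only the entries that lie in the last $T-r$ rows and the last $r-r_1$ columns. This preserves $V_1^{\mathcal Q}$. Since the top block is fixed and invertible, $\Delta(F,F_0)\asymp\|F-F_0\|$ locally. It remains to preserve $V_2$.

If $T\le d$, then $V_2(F_0)=\mathbb R^T$ for almost every $F_0$, and any direction will do.

If $T>d$, then $V_2(F)$ is a $d$-dimensional space. It contains the fixed space spanned by the entrywise products of the first $r_1$ columns, which has dimension $r_1(r_1+1)/2$. Such spaces form a Grassmannian of dimension
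$$\tfrac12(r-r_1)(r+r_1+1)(T-d).$$
Inequality (4.1) says exactly that this is less than $(r-r_1)(T-r)$, the number of varying entries. The differential of $V_2$ in these entries has its maximal rank outside an algebraic null set. Its rank is therefore constant near almost every $F_0$. The constant rank theorem gives a smooth path through $F_0$, with nonzero velocity, along which $V_2$ is constant. ∎

**Proof of Corollary 4.1.** The negative part is Theorem 4.1 with $r_1=0$. For the positive part, the $W_i$s are uniformly bounded along any local sequence. The law $P_{F,\lambda}$ is continuous in $F$ in total variation, uniformly over a regular class; see (S.3). So $\theta_N\to\theta_0$ after normalization. Theorem 3.1 applies with $\mathcal B$ a small neighborhood of $\theta_0$. ∎

**Proof of Theorem 4.2.** Take $c=(0,\dots,0,1)'$ and $J=\operatorname{diag}(1,\dots,1,-1)$. Let $\mathcal Q$ be spanned by the monomials of degree at most $T$ that are odd in $v_r$. By symmetry of the errors, $\pi_0$ is balanced. The space $V_k^{\mathcal Q}(F)$ consists of the values of the degree-$k$ forms that are even in their last argument.

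Define $F_\epsilon$ by replacing $\sigma_t$ with $(\sigma_t^2+\epsilon g_{t1}^2)^{1/2}$. This substitution maps such forms to such forms, so (B.1) holds. The velocity of the last column at $\epsilon=0$ is $(g_{t1}^2/(2\sigma_t))_t$, which lies outside $V_1(F_0)$. Hence $\Delta(F_\epsilon,F_0)\asymp\epsilon$. ∎

## Supplemental Appendix

### S.A Proof of Lemma A.1

The properties are invariant under a change of basis of $\mathbb R^r$, so we may ignore the normalization. Part (i) holds because the relevant determinants are nonzero polynomials.

*Part (ii).* The hypothesis says that the quadratic form $L(f_tf_t')$ vanishes on $f_t^\perp$. This is a linear system for $L$ whose coefficients can be taken polynomial in $F$. It always has the trivial solutions $L(M)=HM+MH'$, and these give $h_t=Hf_t$. It therefore suffices to exhibit $T^*$ vectors for which there are no other solutions.

With $\mathbf 1=\sum_ie_i$ and small $\beta\ne0$, take
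$$e_i\ \ (i\le r),\qquad e_i+e_j\ \ (i<j),\qquad e_i+\beta\mathbf 1\ \ (i\le r).$$
Regard elements of $\mathbb S$ as quadratic forms in $\xi$. By the first group of conditions, we can subtract a trivial solution so that every $L(e_ie_i')$ is zero. The second group then gives, for $i\ne j$,
$$L_{ij}:=L(e_ie_j'+e_je_i')=(\xi_i+\xi_j)\sum_ku_{ijk}\xi_k,\qquad u_{ijk}=u_{jik}.$$
After division by $\beta$, the third group says that
$$\sum_{j\ne i}L_{ij}+\beta\sum_{j<k}L_{jk}\quad\text{vanishes when}\quad\xi_i=-\frac\beta{1+\beta}\sum_{k\ne i}\xi_k.$$

This is a linear system for $u$ with coefficients continuous at $\beta=0$. At $\beta=0$ it reads $\sum_{j,k\ne i}u_{ijk}\xi_j\xi_k=0$. Hence $u_{ijj}=0$, and so $u_{iji}=u_{jii}=0$. For distinct indices it gives $u_{ijk}=-u_{ikj}$, and therefore
$$u_{ijk}=-u_{ikj}=-u_{kij}=u_{kji}=u_{jki}=-u_{jik}=-u_{ijk}.$$
So $u=0$ is the only solution at $\beta=0$. The same then holds for small $\beta$.

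*Part (iii).* If $V_2(\tilde F)=V_2(F)$, there is an invertible $L$ with $L(f_tf_t')=\tilde f_t\tilde f_t'$ for all $t$. We first show that
$$\operatorname{rank}L(ff')\le1\quad\text{for every }f.\tag{S.1}$$
For $r=2$, $\det L(ff')$ is a binary quartic with five nonproportional zeros, so it vanishes identically.

For general $r$, consider the first $T^*$ periods. The map $\Gamma:V_1(F)\mapsto V_2(F)$ is smooth wherever $\dim V_2=d$. Its source and target Grassmannians both have dimension $rd$. By (ii), it is a local diffeomorphism outside a closed null set. Sard's theorem then shows that almost every point is mapped to a regular value, and so has a countable fiber.

Fix a basis for each member of that fiber. This gives a countable list of candidates for $L$, which depends only on the first $T^*$ rows. A candidate that violates (S.1) has $\operatorname{rank}L(ff')\le1$ only for $f$ in a null set. Almost every $f_{T^*+1}$ avoids all these sets. The exceptional set of $F$s is semialgebraic, hence measurable, so Fubini's theorem proves (S.1) for almost every $F$.

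Now $L(ff')$ is a symmetric matrix of quadratic forms whose $2\times2$ minors vanish. By unique factorization, it equals $q(f)b(f)b(f)'$, where $q$ and the coprime entries of $b$ are homogeneous polynomials with $\deg q+2\deg b=2$. If $b$ were constant, $L$ would have rank one, whereas its rank is $d$. So $q$ is constant and $b$ is linear. Evaluating at $f_1$ shows $q>0$. Thus $L(M)=HMH'$ with $H$ invertible, and $\tilde f_t=\pm Hf_t$. ∎

### S.B Proofs of Lemmas B.1 and B.2

Let $R_t\mu$ be the image of $\mu$ under $v\mapsto v'f_{0,t}$, and put $R\mu:=(R_1\mu,\dots,R_T\mu)$. If $\mu$ is the law of $\lambda(U)$, then $P_{F_0,\lambda}=[R\mu,\dots,R\mu]$. Write points of $\mathbb R^r$ as $xc+w$ with $w\in c^\perp$.

We first treat measures whose supports are lined up along an increasing direction.

**Lemma S.1.** *Let $w_0\in c^\perp$, and let $I_1,\dots,I_T$ be disjoint compact intervals. For small enough $\varrho>0$, define*
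$$Z_j:=\{xc+w:x\in I_j,\ \|w-w_0\|\le\varrho\}.$$
*As each $\mu_j$ ranges over a bounded set of balanced test functions supported in $Z_j$, the brackets $[R\mu_1,\dots,R\mu_T]$ form a representable family.*

**Proof.** *Step 1: the curves.* Choose $\vartheta>0$ such that $(c+u)'f_{0,t}\ge c'f_{0,t}/2$ for all $t$ whenever $\|u\|\le2\vartheta$. Choose test functions $\chi_j$ equal to one on $I_j$, with disjoint supports inside some interval $(-x_1,x_1)$.

Next choose $x_2>x_1$ and a curve $\gamma^*(x)=xc+w^*(x)$. Here $w^*:\mathbb R\to c^\perp$ is smooth and compactly supported, $\|\dot w^*\|\le\vartheta$, and:

- $w^*=w_0$ on $[-x_1,x_1]$;
- $\gamma^*(-x)=J\gamma^*(x)$ for $x\ge x_2$;
- no nonzero polynomial of degree at most $T$ vanishes on $\gamma^*((x_2,x_2+1))$.

To construct it, let $w^*$ fall slowly to zero on both sides before $\pm x_2$. Pick a finite set of points, with distinct $x$-coordinates in $(x_2,x_2+1)$, on which no nonzero polynomial of degree at most $T$ vanishes. Pass the graph of a test function supported in that interval through them. Shrink it in the $w$-directions, which preserves this property. Finally, reflect by $J$.

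For $\mathbf w=(w_1,\dots,w_T)$ with $\|w_j-w_0\|\le\varrho$, set
$$\gamma_{\mathbf w}:=\gamma^*+\sum_j(w_j-w_0)\chi_j.$$
For small $\varrho$, we have $\|\dot\gamma_{\mathbf w}-c\|\le2\vartheta$. Moreover, $\gamma_{\mathbf w}(x)=xc+w_j$ on $I_j$.

*Step 2: balancing.* Let $\omega\ge0$ be an even test function that is positive exactly on $x_2<|x|<x_2+1$. On its support $\gamma_{\mathbf w}=\gamma^*$. The image of $\omega$ under this curve is $J$-invariant and hence balanced. Also,
$$\langle q,\tilde q\rangle:=\int q(\gamma^*)\tilde q(\gamma^*)\,\omega\,dx$$
is an inner product on $\mathcal Q$.

For a test function $h$ on $\mathbb R$, define $q_h\in\mathcal Q$ by $\langle q,q_h\rangle=\int q(\gamma_{\mathbf w})h\,dx$ for all $q\in\mathcal Q$. Put $h^\flat:=h-q_h(\gamma^*)\omega$. The image of $h^\flat$ under $\gamma_{\mathbf w}$ is balanced.

Apply this to $h_j(x):=\mu_j(xc+w_j)$, and let $\nu_j$ be the image of $h_j^\flat$. It depends on $\mathbf w$ only through $w_j$. For every $q\in\mathcal Q$,
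$$\Big\langle q,\int q_{h_j}\,dw_j\Big\rangle=\int q\,d\mu_j=0.$$
The corrections therefore integrate to zero, and $\int\nu_j\,dw_j=\mu_j$.

*Step 3: polarization.* Let $h_0(x):=\rho_0(x/(x_2+2))$. For $\varsigma\in\{-1,1\}^T$, put
$$\rho_{\mathbf w,\varsigma}:=h_0^\flat+K\omega+K^{-1}\sum_{j=1}^T\varsigma_jh_j^\flat.$$
The $h_j$s and $q_{h_j}$s are uniformly bounded, and $h_0$ is bounded below on $\bigcup_jI_j$. Hence one large $K$ gives $\rho_{\mathbf w,\varsigma}\ge h_0/2$ throughout.

Let $M_{\mathbf w,\varsigma}$ be the mass of $\rho_{\mathbf w,\varsigma}$. Dividing by this mass and rescaling $x$ turns the pairs $(\gamma_{\mathbf w},\rho_{\mathbf w,\varsigma})$ into a regular class of balanced loadings $\lambda_{\mathbf w,\varsigma}$. Multilinearity gives
$$[R\nu_1,\dots,R\nu_T]=\frac{K^T}{2^TT!}\sum_\varsigma\varsigma_1\cdots\varsigma_T\,(M_{\mathbf w,\varsigma})^T\,P_{F_0,\lambda_{\mathbf w,\varsigma}},\tag{S.2}$$
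because only the terms that contain each $\nu_j$ exactly once survive the sum over signs. Integrating (S.2) over $\mathbf w$ completes the proof. ∎

**Proof of Lemma B.1.** Call a tuple *elementary at $t$* if its $t$-th component is the derivative $b^{(T+1)}$ of a test function $b$ and its other components are zero. Elementary tuples belong to $\mathcal P$. We use two facts.

*(a) For any open ball $O\subset\mathbb R^r$, every $\mathbf p\in\mathcal P$ equals $R\nu$ plus a sum of $T$ elementary tuples, where $\nu$ is a balanced test function supported in $O$.*

For each $k\le T$, choose a balanced measure that produces the $k$-th moment vector of $\mathbf p$. Monomials are linearly independent on $O$. So one test function $\nu$ supported in $O$ matches, for every $k\le T$, the degree-$k$ moments of the $k$-th measure. It is balanced because $\mathcal Q$ is spanned by homogeneous polynomials.

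Each $p_t-R_t\nu$ has zero moments of orders $0,\dots,T$, and is therefore the $(T+1)$-th derivative of a test function. We can choose $\nu$ linearly in the finitely many moments of $\mathbf p$, so bounded sets are mapped to bounded sets.

*(b) An elementary tuple equals $R\mu$ for a balanced test function $\mu$ supported arbitrarily close to any given line $w_0+\mathbb Rc$.*

Let $\varphi$ be a smooth probability density on $c^\perp$ supported near $w_0$. Set
$$\beta(xc+w):=(c'f_{0,t})\,b\big((xc+w)'f_{0,t}\big)\,\varphi(w),$$
so that $R_t\beta=b$. No two rows of $F_0$ are proportional. We can therefore choose $u_1,\dots,u_{T+1}$ with $u_l'f_{0,t}=1$, such that each $f_{0,s}$ with $s\ne t$ is orthogonal to some $u_l$. Put
$$\mu:=\partial_{u_1}\cdots\partial_{u_{T+1}}\beta.$$
The identity $R_s(\partial_u\beta)=(u'f_{0,s})\frac{d}{dy}R_s\beta$ shows that $R\mu$ is the given tuple. The measure $\mu$ annihilates all polynomials of degree at most $T$, so it is balanced.

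We now prove the lemma for brackets whose first $k$ arguments are elementary, by downward induction from $k=T$ to $k=0$. If two of these arguments are elementary at the same period, the bracket is zero. So let their periods $t_1,\dots,t_k$ be distinct, and let $b_1,\dots,b_k$ be the associated test functions.

Fix $y\in\mathbb R^k$. The line $w_0+\mathbb Rc$ meets the hyperplane $\{v:v'f_{0,t_j}=y_j\}$ at the coordinate
$$x=\frac{y_j-w_0'f_{0,t_j}}{c'f_{0,t_j}}.$$
The difference of any two such coordinates is a nonconstant affine function of $w_0\in c^\perp$, because the rows are not proportional. Choose $w_0$ so that the coordinates are distinct. Surround them with disjoint intervals $I_1,\dots,I_k$, add further disjoint intervals $I_{k+1},\dots,I_T$, and take the cylinders $Z_j$ of Lemma S.1.

By the construction in (b), there is an open box $O_1\times\dots\times O_k$ around $y$ with the following property. Whenever $b_j$ is supported in $O_j$, its tuple equals $R\mu_j$ for a balanced $\mu_j$ supported in $Z_j$.

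All the $b_j$s are supported in one compact interval, and finitely many boxes cover its $k$-th power. Split each $b_j$ by a fixed, sufficiently fine partition of unity. Every resulting product of supports then lies in one box, so by multilinearity it suffices to treat a single box. For $k=0$ this localization is unnecessary.

For $j>k$, use (a) to write $\mathbf p^j$ as $R\nu_j$ plus elementary tuples, with $\nu_j$ supported in $Z_j$. Expand the bracket. The term
$$[R\mu_1,\dots,R\mu_k,R\nu_{k+1},\dots,R\nu_T]$$
is covered by Lemma S.1. Every other term has more than $k$ elementary arguments, and all its arguments lie in a bounded subset of $\mathcal P$. These terms are covered by the induction hypothesis. There are none when $k=T$. ∎

**Proof of Lemma B.2.** *Step 1: a signed correction.* Let $\mathcal K_0$ be a regular class of balanced loadings. For $\lambda\in\mathcal K_0$, let $\mathbf p(F,\lambda)$ be the tuple of densities of $\lambda'(U)f_t$. Its components are
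$$p_t(y)=\frac{\rho(x)}{\dot\gamma(x)'f_t},\qquad\text{where }\gamma(x)'f_t=y.\tag{S.3}$$
For $F$ near $F_0$, these densities are supported in one compact set. By the implicit function theorem, each of their derivatives in $(y,f_t)$ is uniformly bounded.

Write $\tilde{\mathbf p}=\mathbf p(F,\lambda)$ and $\mathbf p=\mathbf p(F_0,\lambda)$. The tuples $\mathbf p$, $\tilde{\mathbf p}$ and $(\tilde{\mathbf p}-\mathbf p)/\epsilon$ then range over a bounded set. By (B.1), this set lies in $\mathcal P$. Moreover,
$$P_{F,\lambda}-P_{F_0,\lambda}=\sum_{j=1}^T[\underbrace{\tilde{\mathbf p},\dots,\tilde{\mathbf p}}_{j-1},\ \tilde{\mathbf p}-\mathbf p,\ \mathbf p,\dots,\mathbf p].$$

Apply Lemma B.1 and integrate over $\lambda$. We obtain a regular class $\mathcal K_1\supseteq\mathcal K_0$ of balanced loadings and a constant $C_1$, neither depending on $F$, such that every finite positive measure $\varpi$ on $\mathcal K_0$ satisfies
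$$P_{F,\varpi}=P_{F_0,\varpi+\zeta},\qquad\|\zeta\|\le C_1\epsilon\|\varpi\|,\tag{S.4}$$
for some signed measure $\zeta$ on $\mathcal K_1$. Comparing total masses shows that $\zeta$ has mass zero.

*Step 2: absorbing the negative part.* Start from $\varpi_0=\pi_0$. For $k=1,\dots,n$, apply (S.4) to $\varpi_{k-1}$ on $\mathcal K_{k-1}$. This gives $\zeta_k=\zeta_k^+-\zeta_k^-$ on a regular class $\mathcal K_k$. Set $\varpi_k:=\zeta_k^-$. Then
$$\|\zeta_k^+\|=\|\varpi_k\|=O(\epsilon^k).$$

The positive measures
$$\pi:=\pi_0+\sum_{k=1}^n\zeta_k^+,\qquad\tilde\pi:=\pi_0+\sum_{k=1}^n\varpi_k$$
have the same mass, which is $1+O(\epsilon)$. Summing the $n$ identities (S.4) gives
$$P_{F,\tilde\pi}-P_{F_0,\pi}=P_{F,\varpi_n}-P_{F_0,\varpi_n}.$$
The right side has norm at most $2\|\varpi_n\|=O(\epsilon^n)$. For small $\epsilon$, every loading in $\mathcal K:=\mathcal K_n$ is also monotone under $F$. Dividing $\pi$ and $\tilde\pi$ by their common mass completes the proof. ∎
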